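\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,linkcolor=black,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\wh}{\widehat}
\newcommand{\Rj}{R^{\mathrm{jt}}}
\newcommand{\Rp}{R^{\mathrm{pub}}}
\newcommand{\Rd}{R^{\mathrm{deg}}}
\newcommand{\MLE}{\mathsf{MLE}}
\allowdisplaybreaks

\begin{document}

\title[Node-private $\beta$-models]{A doubly exponential privacy--utility trade-off for node-private estimation in higher-order networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

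\begin{abstract}
Private estimation in the $\beta$-model has been studied under edge privacy, which protects one link at a time. We determine how much accuracy is possible when all links of an individual must be protected at once. Under pure $\eps$-joint node privacy, each individual receives an estimate of their own parameter, and the estimates of everyone else must conceal that individual's links. For $r$-uniform hypergraphs with $r\ge3$, we show that the minimax mean squared error $R$ satisfies
\[
\log(1/R)\asymp\min\{\eps^2e^{\eps},\,\log n\}
\]
for all large $\eps$ and $n$. Thus no bounded budget permits consistency, while polynomially small risk is attainable exactly when $\eps\ge\log\log n-2\log\log\log n-O(1)$. The lower bound comes from an adaptive rewiring argument that applies to any network model, including graphs. We also show that the privacy cost is $e^{-(2/3+o(1))\eps}$ if all estimates are published, and of order $\eps^{-2}$ if the curator sees only the degrees. For graphs, a matching doubly exponential upper bound remains open.
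\end{abstract}

\maketitle

\section{Introduction}

A network of contacts or communications describes each participant through many links. Differential privacy \cite{DR} can be imposed on such data at two levels. Edge privacy \cite{NRS} conceals any single link. Node privacy \cite{BBDS,KNRS} conceals all links of any single person.

The distinction matters most when the quantity being estimated is itself personal. In a degree-heterogeneous network, each individual has a parameter measuring how active they are. An edge-private analysis may publish this parameter almost exactly, since no single link has much influence on it. If the number of a person's partners is the sensitive fact, edge privacy does not protect it.

A curator might instead tell each person only their own estimate, and ensure that the other estimates disclose little about that person, even if all of them later become known. If every record belonged to one person, this would be easy: compute each estimate from its owner's records. In a network, every link is shared. In a higher-order network, where links record group interactions, it is shared by three or more people. We show that this sharing has a statistical price, and that the price is doubly exponential in the privacy budget.

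\subsection{Statistical model and problem formulation}

Fix $r\ge2$ and $M>0$, and let $\Theta_M=[-M,M]^n$. In the $r$-uniform hypergraph $\beta$-model \cite{CDS,Stasi}, each $r$-subset $e$ of $[n]$ is a hyperedge of $G$ independently with probability
\begin{equation}\label{eq:model}
\sigma\Big(\sum_{j\in e}\beta_j\Big),\qquad \sigma(x)=\frac{e^x}{1+e^x},\qquad \beta\in\Theta_M .
\end{equation}
The sub-hypergraph $G[B]$ induced on $B\subseteq[n]$ follows the same model with parameter $\beta_B$, and its degrees are sufficient for $\beta_B$. For $|B|\ge2r$ and a vector $x\in\mathbb R^B$ of possibly noisy degrees, the constrained maximum likelihood estimator is
\[
\MLE_B(x)=\operatorname*{argmax}_{\theta\in[-M,M]^B}\Big\{\langle x,\theta\rangle-\sum_{e\in\binom Br}\log\Big(1+\exp\sum_{j\in e}\theta_j\Big)\Big\}.
\]
It exists and is unique, by compactness and strict concavity.

Mandal and Nandy \cite{MN} studied this model under edge privacy. For a trusted curator holding the degrees, they obtained the rate $n^{-(r-1)}+\eps^{-2}n^{-2(r-1)}$ up to logarithmic factors, so a constant budget costs essentially nothing. They left node-level privacy as an open direction. We ask how far their guarantee can be strengthened:
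\begin{enumerate}
\item How large must the budget be for accurate estimation when all links of each individual are protected?
\item How does the answer change if the estimates are published, or if the curator holds only the degrees?
\end{enumerate}

\subsection{Privacy Framework}

Write $G\sim_iG'$ if every hyperedge in the symmetric difference of $G$ and $G'$ contains $i$. We then say that $G'$ is obtained by \emph{rewiring} $i$. An estimator is a randomized map $\wh\beta$ from hypergraphs on $[n]$ to $\mathbb R^n$, and $\wh\beta_{-i}$ denotes its output with coordinate $i$ removed.

\begin{definition}[Node Differential Privacy]
The estimator $\wh\beta$ is \emph{$\eps$-jointly node private} if, for every $i$, every pair $G\sim_iG'$ and every Borel set $\mathcal B$,
\[
\mathbb P\big[\wh\beta_{-i}(G)\in\mathcal B\big]\le e^{\eps}\,\mathbb P\big[\wh\beta_{-i}(G')\in\mathcal B\big].
\]
It is \emph{$\eps$-node private} if the same holds with $\wh\beta$ in place of $\wh\beta_{-i}$.
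\end{definition}

The first notion is the joint differential privacy of \cite{KPRU}, applied to node rewiring. Privacy is required for all hypergraphs, and accuracy only under \eqref{eq:model}. We consider three settings.
\begin{enumerate}
\item {\bf Individual release.} The estimator is $\eps$-jointly node private.
\item {\bf Public release.} The estimator is $\eps$-node private.
\item {\bf Degree-based release.} The estimator is $\eps$-jointly node private and, as in \cite{MN}, sees $G$ only through its degree sequence.
\end{enumerate}

\subsection{Major Contributions}

\begin{enumerate}
\item {\bf A lower bound by adaptive rewiring.} Every jointly node-private estimator has risk at least $c\exp(-C\eps^2e^\eps)$, however large the network is. This holds for all $r\ge2$.

\item {\bf A matching mechanism for higher-order networks.} For $r\ge3$ we construct an estimator with risk at most $C\exp(-c\eps^2e^\eps)+n^{-(r-2)+o(1)}$. The order of the exponent, including the factor $\eps^2$, is therefore exact.

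\item {\bf Public and degree-based release.} The same mechanism yields the sharp exponent $2/3$ for public release when $r\ge3$. Estimators based on the sufficient statistic improve only quadratically with the budget.
\end{enumerate}
For $r\ge3$, the three settings compare as follows.
\begin{center}
\begin{tabular}{lll}
\toprule
Release & Privacy cost & Budget for polynomially small risk\\
\midrule
Degree-based & $\Theta(\eps^{-2})$ & $n^{\Theta(1)}$\\
Public & $\exp(-(2/3+o(1))\eps)$ & $\Theta(\log n)$\\
Individual & $\exp(-\Theta(\eps^2e^\eps))$ & $\log\log n-2\log\log\log n+O(1)$\\
\bottomrule
\end{tabular}
\end{center}

\subsection{Related Work}

The non-private theory of the $\beta$-model is developed in \cite{CDS,Stasi,NB}. Private estimation from noisy degrees was studied in \cite{KS,MN}, and from randomized links in \cite{CHKYY}. These three papers concern edge privacy.

The closest node-private results are for community detection. Klopp and Zadik \cite{KZ} showed that publishing community labels incurs an error that is singly exponential in $\eps$, and that polynomially small failure probability requires $\eps\gtrsim\log n$. Efficient algorithms and further lower bounds appear in \cite{MDFL,MKLZ}. Our bounds for public release are a counterpart for continuous parameters. Raskhodnikova et al.\ \cite{RSWZ} separated degree-based from unrestricted algorithms under \emph{local} node privacy, whereas our separation holds for a trusted curator. Joint privacy has been used on graphs at the edge level \cite{EMPTZ}, and in multitask learning, where users hold disjoint data \cite{ABSSU}. None of these works gives a doubly exponential bound in either direction.

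We use several known ideas. One step of the lower bound is a packing argument \cite{HT}. Choosing later inputs in response to earlier outputs is familiar from continual release, where pure privacy is known to withstand such adaptivity \cite{DMRST}. Our mechanism combines estimates on subsamples \cite{NRS}, scores that count deleted individuals \cite{DL,AD}, and exponential weighting \cite{MT}. The exponent $2/3$ for a single real number is due to Geng and Viswanath \cite{GV}.

\subsection{Notation and paper organization}

Constants $c,C>0$ and $n_0$, and those implicit in $\lesssim$ and $\asymp$, depend only on $r$ and $M$. We write $x_+=\max\{x,0\}$ and $S+i=S\cup\{i\}$. The law of $\wh\beta(G)$ for fixed $G$ is denoted by $Q_G$.

Section~\ref{sec:lower} contains the lower bounds. Section~\ref{sec:joint} constructs the jointly private estimator, and Section~\ref{sec:public} treats public release. Section~\ref{sec:disc} lists what remains open. The proofs are in the appendices.

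\section{Privacy--Utility Trade-offs}\label{sec:lower}

Let $\Rj$, $\Rp$ and $\Rd$ denote the minimax risk
\[
\inf_{\wh\beta}\ \sup_{\beta\in\Theta_M}\ \E\Big[\frac1n\|\wh\beta-\beta\|_2^2\Big]
\]
under individual, public and degree-based release, respectively. Clearly $\Rj\le\min\{\Rp,\Rd\}$. With the infimum over all estimators, the risk is at least $cn^{-(r-1)}$ for $n\ge n_0$ \cite[Theorem~2.2]{NB}.

\subsection{Lower bounds under joint node privacy}

\begin{theorem}\label{thm:lower}
For $r\ge2$, $\eps\ge1$ and $n\ge n_0$,
\[
\Rj\ \ge\ c\,\max\big\{n^{-(r-1)},\ \exp(-C\eps^2e^{\eps})\big\}.
\]
\end{theorem}

A direct packing argument does not apply. To change the parameters of a set of nodes one must rewire those nodes, and joint privacy then says nothing about their estimates.

The proof instead rewires $T\asymp ne^{-\eps}$ random nodes in turn. Each loses its links to those earlier nodes whose estimates turned out to be accurate. At the end there are two cases. If few of the $T$ estimates are accurate, rewiring those few nodes restores the original network. The errors of the estimator are then implausibly concentrated on a random set. If many are accurate, those nodes span no hyperedge. Rewiring everyone else then erases the entire network, and their accuracy has no source. The two cases balance at about $T/\eps$ accurate nodes.

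\begin{remark}
For $n\ge e^{\eps+7}$, the proof of the doubly exponential bound does not use \eqref{eq:model}. It applies to every family of distributions on $r$-uniform hypergraphs indexed by $\Theta_M$, however informative the links are.
\end{remark}

\begin{remark}
The obstruction is specific to pure privacy. Rewiring $i$ moves the other degrees by at most $\sqrt n\binom{n-2}{r-2}$ in $\ell_2$ norm. For $\eps<1$, the Gaussian mechanism \cite[Theorem~3.22]{DR} and Lemma~\ref{lem:mle} below therefore give risk $O(\log(2/\delta)/(\eps^2n))$ under the $(\eps,\delta)$ version of joint node privacy.
\end{remark}

\subsection{Lower bounds for public and degree-based release}

\begin{theorem}\label{thm:publower}
For $r\ge2$, $\eps\ge1$ and $n\ge r$, we have $\Rp\ge c\,e^{-2\eps/3}$.
\end{theorem}

\begin{theorem}\label{thm:degree}
For $r\ge2$, $n\ge n_0$ and $1\le\eps\le n^{1/3}$, we have $\Rd\asymp\eps^{-2}$. The upper bound is attained by adding Laplace noise to the degrees.
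\end{theorem}

The reason for Theorem~\ref{thm:degree} is that rewiring a fraction $\rho$ of the nodes can imitate, in the degree sequence, a change of order $\rho$ in a constant fraction of the parameters. A curator who sees the hyperedges can recognize such an imitation.

\section{Jointly Private Estimation via Subnetwork Voting}\label{sec:joint}

In this section $r\ge3$, $\eps\ge55$ and $n\ge n_0$. We have not optimized the constants. Set
\begin{gather*}
L=\min\{\eps-27,\ 28+\log\log n\},\qquad \tau=e^{-L},\qquad q=\lfloor L/4\rfloor,\\
m=\lceil \tau n/q^2\rceil,\qquad k=qm,\qquad \lambda=n/m .
\end{gather*}
For a node $j$ and a $k$-set $A\not\ni j$, the \emph{vote} $f_j(A)$ is the $j$th coordinate of $\MLE_{A+j}$, evaluated at the degrees of $G[A+j]$. We will show that, for a suitable $C_0=C_0(r,M)$, with high probability every vote is within
\[
\gamma=C_0\sqrt{k^{-(r-2)}\log n}
\]
of its target. This is where $r\ge3$ is needed. The resolution of the estimator is
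\[
\alpha=\max\{\lambda\gamma,\ Me^{-\lambda/200}\}.
\]

A \emph{label} is an element of $\mathcal Y=[-2M,2M]\cup\{*\}$, where $*$ stands for ``undecided''. Let $\nu$ be Lebesgue measure divided by $2\alpha$ on the interval, together with a unit mass at $*$, and let $K=\nu(\mathcal Y)$. A \emph{state} is a pair $(S,y)$ with $S\subseteq[n]$ and $y\in\mathcal Y^S$. The nodes outside $S$ are left out of the analysis.

For $j\in S$ and a real label $x$, define
\begin{align*}
\Delta_j(x;S)&=\min\big\{|U|:\ U\subseteq S\setminus\{j\},\ |f_j(A)-x|\le\alpha\text{ for all $k$-sets }A\subseteq S\setminus(U+j)\big\},\\
\omega_j(S)&=\max\big\{|B|:\ B\subseteq S\setminus\{j\},\ |f_j(A)-f_j(A')|\le\alpha\text{ for all $k$-sets }A,A'\subseteq B\big\},
\end{align*}
and put $\Delta_j(*;S)=\infty$. A real label is penalized when many nodes oppose it, and $*$ is penalized when many nodes agree:
\[
u_j(x;S)=\exp\Big(-\frac{(\Delta_j(x;S)-n/4)_+}{m}\Big),\qquad
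u_j(*;S)=\exp\Big(-\frac{(\omega_j(S)-3n/4)_+}{m}\Big).
\]
The \emph{level} $t$ of a state measures its overall disagreement:
\[
b_s(S,y)=\#\{j\in S:\Delta_j(y_j;S)>s\},\qquad t(S,y)=\min\{s\in\mathbb Z_{\ge0}: b_s(S,y)\le s\}.
\]
Call $S$ \emph{large} if $|S|>0.9n$ and \emph{small} otherwise, and let
\[
V_G(S,y)=\one\{t(S,y)\le k\}\times
\begin{cases}
\prod_{j\in S}u_j(y_j;S),& S\text{ large},\\[2pt]
K^{\,k-b_k(S,y)+(3k-|S|)_+},& S\text{ small}.
\end{cases}
\]
Small sets are needed only to make the privacy guarantee exact. Put $t^*=t(S,y)$ if $S=[n]$, and $t^*=k$ otherwise. With $\psi(s)=3s+s^2/m$, the weight of a state and the total weight are
\[
W_G(S,y)=\tau^{\,n-|S|}\,e^{-\psi(t^*)}\,V_G(S,y),\qquad Z(G)=\sum_{S\subseteq[n]}\int W_G(S,y)\,\nu^S(dy).
\]

Let $z_0=e^{-3m}$. With probability $z_0/(Z(G)+z_0)$ the mechanism aborts and returns $\wh\beta^{\mathrm{jt}}=0$. The remaining probability is spread over states, with density $W_G/(Z(G)+z_0)$. Given the state, $\wh\beta^{\mathrm{jt}}_j$ is $y_j$ clipped to $[-M,M]$ if $j\in S$ and $y_j\ne*$, and is $0$ otherwise.

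\begin{theorem}\label{thm:privacy}
The estimator $\wh\beta^{\mathrm{jt}}$ is $\eps$-jointly node private.
\end{theorem}

\begin{remark}
One node can change each factor $u_j$ by $e^{1/m}$, so ordinary composition would charge a budget of order $\lambda$. At level $s$, however, at most $s$ factors respond, and inserting a node costs only $O(1+s/m)$. This is affordable up to level $k\asymp Lm$. At that level the node can instead be left out, at cost $L$. The option of leaving nodes out adds weight $(1+\tau)^n$, which the penalty $e^{-k^2/m}$ cancels when $k^2/m\ge\tau n$. These two relations give $\lambda\asymp L^2e^L$.
\end{remark}

\begin{theorem}\label{thm:upper}
For all $\beta\in\Theta_M$ and all $j\in[n]$,
\[
\E\big[(\wh\beta^{\mathrm{jt}}_j-\beta_j)^2\big]\le C\Big\{\exp(-c\eps^2e^\eps)+\frac{(\log n)^{r+2}}{n^{r-2}}\Big\}.
\]
\end{theorem}

Theorems~\ref{thm:lower}, \ref{thm:privacy} and \ref{thm:upper} show that, for $r\ge3$ and all sufficiently large $\eps$ and $n$,
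\[
\log(1/\Rj)\asymp\min\{\eps^2e^\eps,\ \log n\}.
\]
Hence $\Rj\to0$ if and only if $\eps\to\infty$. Moreover, $\Rj=n^{-\Omega(1)}$ if and only if $\eps^2e^\eps=\Omega(\log n)$, that is, $\eps\ge\log\log n-2\log\log\log n-O(1)$.

\section{Public Release via Coordinatewise Randomization}\label{sec:public}

Under joint privacy, the only coordinate that can expose node $i$ is its own estimate. It therefore suffices to randomize each coordinate separately. For large $\eps$, put $\eps_1=\log\eps$ and $\eps_2=\eps-\eps_1$, and compute $\wh\beta^{\mathrm{jt}}$ with budget $\eps_1$. Independently for each $j$, draw $\wh\beta^{\mathrm{pub}}_j$ from the density $\varphi(\cdot\mid\wh\beta^{\mathrm{jt}}_j)$ on $[-2M,2M]$, where
\[
\varphi(z\mid x)\ \propto\ \exp\big(\eps_2\one\{|z-x|\le Me^{-\eps_2/3}\}\big).
\]
This is the square wave mechanism of \cite{LWLLS}.

\begin{theorem}\label{thm:public}
Let $r\ge3$, $n\ge n_0$ and $\log\eps\ge55$. Then $\wh\beta^{\mathrm{pub}}$ is $\eps$-node private, and for all $\beta\in\Theta_M$,
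\[
\frac1n\E\|\wh\beta^{\mathrm{pub}}-\beta\|_2^2\le C\Big\{\eps^{2/3}e^{-2\eps/3}+\frac{(\log n)^{r+2}}{n^{r-2}}\Big\}.
\]
\end{theorem}

The first term matches Theorem~\ref{thm:publower} up to the factor $\eps^{2/3}$. The doubly exponential rate is what preserves the exponent $2/3$, since it lets the first stage use only $\log\eps$ of the budget. For graphs, the exponential mechanism gives a weaker bound.

\begin{proposition}\label{prop:graph}
For $r=2$, $\eps\ge1$ and $n\ge n_0$, we have $\Rj\le\Rp\le C(e^{-\eps/6}+n^{-1/5})$.
\end{proposition}

\section{Discussion and future directions}\label{sec:disc}

Consistency at a constant budget, which holds under edge privacy, does not extend to pure node privacy, even when each person sees only their own estimate. In higher-order networks, a budget of about $\log\log n$ is necessary and sufficient for polynomial accuracy.

Three questions remain. First, for graphs our bounds leave the privacy cost of individual release between doubly and singly exponential. Votes cannot be uniformly accurate when $r=2$, because the voting set may consist of neighbors of $j$. Second, we do not determine the budget needed for the exact non-private rate $n^{-(r-1)}$, since our upper bound levels off at $n^{-(r-2)+o(1)}$. Third, we do not know a polynomial-time implementation of the mechanism, and its constants are large. The results describe the limits of estimation and are not a practical procedure.

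\begin{thebibliography}{99}
\bibitem{ABSSU} M.~Aliakbarpour, K.~Bairaktari, A.~Smith, M.~Swanberg and J.~Ullman. Privacy in metalearning and multitask learning: modeling and separations. arXiv:2412.12374, 2024.
\bibitem{AD} H.~Asi and J.~Duchi. Instance-optimality in differential privacy via approximate inverse sensitivity mechanisms. \emph{NeurIPS}, 2020.
\bibitem{BBDS} J.~Blocki, A.~Blum, A.~Datta and O.~Sheffet. Differentially private data analysis of social networks via restricted sensitivity. \emph{ITCS}, 2013.
\bibitem{CHKYY} J.~Chang, Q.~Hu, E.~Kolaczyk, Q.~Yao and F.~Yi. Edge differentially private estimation in the $\beta$-model via jittering and method of moments. \emph{Ann. Statist.}, 52:708--728, 2024.
\bibitem{CDS} S.~Chatterjee, P.~Diaconis and A.~Sly. Random graphs with a given degree sequence. \emph{Ann. Appl. Probab.}, 21:1400--1435, 2011.
\bibitem{DMRST} S.~Denisov, H.~B.~McMahan, K.~Rush, A.~Smith and A.~Thakurta. Improved differential privacy for SGD via optimal private linear operators on adaptive streams. \emph{NeurIPS}, 2022.
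\bibitem{DL} C.~Dwork and J.~Lei. Differential privacy and robust statistics. \emph{STOC}, 2009.
\bibitem{DR} C.~Dwork and A.~Roth. The algorithmic foundations of differential privacy. \emph{Found. Trends Theor. Comput. Sci.}, 9:211--407, 2014.
\bibitem{EMPTZ} A.~Epasto, V.~Mirrokni, B.~Perozzi, A.~Tsitsulin and P.~Zhong. Differentially private graph learning via sensitivity-bounded personalized PageRank. arXiv:2207.06944, 2022.
\bibitem{GV} Q.~Geng and P.~Viswanath. The optimal noise-adding mechanism in differential privacy. \emph{IEEE Trans. Inform. Theory}, 62:925--951, 2016.
\bibitem{HT} M.~Hardt and K.~Talwar. On the geometry of differential privacy. \emph{STOC}, 2010.
\bibitem{KS} V.~Karwa and A.~Slavkovi\'c. Inference using noisy degrees: differentially private $\beta$-model and synthetic graphs. \emph{Ann. Statist.}, 44:87--112, 2016.
\bibitem{KNRS} S.~Kasiviswanathan, K.~Nissim, S.~Raskhodnikova and A.~Smith. Analyzing graphs with node differential privacy. \emph{TCC}, 2013.
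\bibitem{KPRU} M.~Kearns, M.~Pai, A.~Roth and J.~Ullman. Mechanism design in large games: incentives and privacy. \emph{ITCS}, 2014.
\bibitem{KZ} O.~Klopp and I.~Zadik. Node-private community detection in stochastic block models. arXiv:2604.09078, 2026.
\bibitem{LWLLS} Z.~Li, T.~Wang, M.~Lopuha\"a-Zwakenberg, N.~Li and B.~\v Skori\'c. Estimating numerical distributions under local differential privacy. \emph{SIGMOD}, 2020.
\bibitem{MN} B.~Mandal and S.~Nandy. Privacy utility trade offs for parameter estimation in degree-heterogeneous higher-order networks. arXiv:2602.03948, 2026.
\bibitem{MDFL} L.~Marchis, E.~D'souza, T.~Fl\'idr and P.-L.~Loh. Node-private community estimation in stochastic block models: tractable algorithms and lower bounds. arXiv:2605.15943, 2026.
\bibitem{MKLZ} L.~Marchis, O.~Klopp, P.-L.~Loh and I.~Zadik. Near-optimal node-private community estimation in polynomial-time. arXiv:2607.09441, 2026.
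\bibitem{MT} F.~McSherry and K.~Talwar. Mechanism design via differential privacy. \emph{FOCS}, 2007.
\bibitem{NB} S.~Nandy and B.~B.~Bhattacharya. Degree heterogeneity in higher-order networks: inference in the hypergraph $\beta$-model. \emph{IEEE Trans. Inform. Theory}, 70:6000--6024, 2024.
\bibitem{NRS} K.~Nissim, S.~Raskhodnikova and A.~Smith. Smooth sensitivity and sampling in private data analysis. \emph{STOC}, 2007.
\bibitem{RSWZ} S.~Raskhodnikova, A.~Smith, C.~Wagaman and A.~Zavyalov. Local node differential privacy. arXiv:2602.15802, 2026.
\bibitem{Stasi} D.~Stasi, K.~Sadeghi, A.~Rinaldo, S.~Petrovi\'c and S.~Fienberg. $\beta$ models for random hypergraphs with a given degree sequence. arXiv:1407.1004, 2014.
\bibitem{Ver} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\end{thebibliography}

\appendix

\section{Proofs of results in Section \ref{sec:lower}}

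We repeatedly use group privacy. Suppose that $G$ and $G'$ differ only in hyperedges meeting a set $U$, and that the event $\mathcal E$ does not involve the output coordinates in $U$. Rewiring the nodes of $U$ one at a time shows that an $\eps$-jointly node-private estimator satisfies
\begin{equation}\label{eq:group}
Q_G(\mathcal E)\le e^{\eps|U|}Q_{G'}(\mathcal E).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:lower}}

The first term is the non-private bound. If $n<e^{\eps+7}$, it dominates the second term when $C$ is large. So assume $n\ge e^{\eps+7}$, and put
\[
T=\lfloor ne^{-\eps-7}\rfloor\ge1,\qquad \kappa=\frac{T}{2\eps},\qquad a=\exp(-4\eps^2n/T).
\]
Draw $\beta$ uniformly from $\Theta_M$, and draw $G$ from the model. Independently, draw a uniformly random sequence $v_1,\dots,v_T$ of distinct nodes. For an output $y$, call node $j$ \emph{right} if $|y_j-\beta_j|\le aM$, and \emph{wrong} otherwise. Let $\mathcal E$ be the event that at most $T$ nodes outside $\{v_1,\dots,v_T\}$ are wrong.

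Suppose that a jointly node-private estimator has Bayes risk at most $a^2M^2T/(2n)$. The expected number of wrong nodes is then at most $T/2$, so Markov's inequality gives $\E\,Q_G(\mathcal E)\ge1/2$. We derive a contradiction.

\medskip\noindent\emph{Adaptive rewiring.}
Fix $\beta$, $G$ and $v_1,\dots,v_T$. For $0\le t\le T$ and $I\subseteq[t]$, obtain $G_{I,t}$ from $G$ by deleting every hyperedge
\[
\{v_{s_1},\dots,v_{s_r}\}\quad\text{with}\quad s_1<\dots<s_r\le t\quad\text{and}\quad s_1\in I .
\]
Let $\mathcal E_{I,t}$ be the event that $\mathcal E$ holds and $\{s\le t:v_s\text{ is right}\}=I$. Define
\[
p_t=\sum_{I\subseteq[t]}Q_{G_{I,t}}(\mathcal E_{I,t}),\qquad\text{so that }p_0=Q_G(\mathcal E).
\]
Let $J\subseteq[t-1]$. Since $r\ge2$, we have $G_{J,t}=G_{J+t,t}$. The events $\mathcal E_{J,t}$ and $\mathcal E_{J+t,t}$ partition $\mathcal E_{J,t-1}$, which does not involve coordinate $v_t$. Also $G_{J,t}\sim_{v_t}G_{J,t-1}$. Hence
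\[
p_t=\sum_{J\subseteq[t-1]}Q_{G_{J,t}}(\mathcal E_{J,t-1})\ge e^{-\eps}p_{t-1}.
\]
Write $G_I=G_{I,T}$, $\mathcal E_I=\mathcal E_{I,T}$ and $v_I=\{v_s:s\in I\}$. Iterating and taking expectations,
\begin{equation}\label{eq:sum}
\sum_{I\subseteq[T]}\E\,Q_{G_I}(\mathcal E_I)\ge\tfrac12e^{-\eps T}.
\end{equation}
We bound each summand by $e^{-\eps T-2T}$.

\medskip\noindent\emph{Few right nodes.}
Let $|I|\le\kappa$. Let $\mathcal F_I\supseteq\mathcal E_I$ be the event that $\mathcal E$ holds and $v_s$ is wrong for every $s\notin I$. It does not involve the coordinates in $v_I$, and every deleted hyperedge meets $v_I$. By \eqref{eq:group},
\[
Q_{G_I}(\mathcal E_I)\le e^{\eps\kappa}Q_G(\mathcal F_I).
\]
When the estimator runs on $G$, the set of wrong nodes is independent of $(v_1,\dots,v_T)$. On $\mathcal F_I$, this set has at most $2T$ elements and contains $T-|I|$ prescribed terms of the sequence. Since $2T/n\le e^{-\eps-6}$ and $\eps\ge1$,
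\[
\E\,Q_{G_I}(\mathcal E_I)\le e^{\eps\kappa}(2T/n)^{T-\kappa}\le\exp(-\eps T-5T+3T/\eps)\le e^{-\eps T-2T}.
\]

\medskip\noindent\emph{Many right nodes.}
Let $|I|>\kappa$. No hyperedge of $G_I$ is contained in $v_I$. Thus $G_I$ differs from the empty hypergraph only in hyperedges meeting $[n]\setminus v_I$, and \eqref{eq:group} gives
\[
Q_{G_I}(\mathcal E_I)\le e^{\eps n}\,Q_\emptyset(\text{all nodes of $v_I$ are right}).
\]
The output on the empty hypergraph is independent of $\beta$, whose coordinates are independent and uniform. The last probability therefore has expectation at most $a^{|I|}\le a^\kappa=e^{-2\eps n}$. As $n\ge3T$,
\[
\E\,Q_{G_I}(\mathcal E_I)\le e^{-\eps n}\le e^{-\eps T-2T}.
\]

\medskip
The left side of \eqref{eq:sum} is thus at most $(2/e^2)^Te^{-\eps T}<\frac12e^{-\eps T}$, a contradiction. Consequently
\[
\Rj\ge\frac{M^2T}{2n}\exp(-8\eps^2n/T),
\]
and $n/T\le2e^{\eps+7}$ completes the proof. \qed

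\subsection{Proof of Theorem~\ref{thm:publower}}

Let $\beta$ be uniform on $\Theta_M$, fix $j$, and let $\rho^2$ be the Bayes mean squared error of $\wh\beta_j$. We may assume $\rho\le M/8$. Obtain $\beta'$ by resampling $\beta_j$, and couple networks $G$ and $G'$ with these parameters so that $G\sim_jG'$. Consider the event
\[
|y_j-\beta_j|\le2\rho\quad\text{and}\quad|\beta_j-\beta'_j|\ge M/2 .
\]
For $y\sim Q_G$ it has probability at least $\frac34\cdot\frac12$, because $\beta'_j$ is independent of $(y,\beta)$. By node privacy, it has probability at least $\frac38e^{-\eps}$ for $y\sim Q_{G'}$.

In the latter experiment the event implies $|y_j-\beta_j'|\ge M/4$, which has probability at most $16\rho^2/M^2$. Given $(y,\beta')$, the coordinate $\beta_j$ is uniform, so it lies within $2\rho$ of $y_j$ with probability at most $2\rho/M$. Hence $32\rho^3/M^3\ge\frac38e^{-\eps}$. Averaging the resulting bound on $\rho^2$ over $j$ proves the theorem. \qed

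\subsection{Proof of Theorem~\ref{thm:degree}}

The upper bound uses the following deterministic lemma, which is also needed later.

\begin{lemma}\label{lem:mle}
Let $|B|\ge2r$ and $N=\binom{|B|-1}{r-1}$, and let $\mu$ be the expected degree vector of $G[B]$ under $\beta\in\Theta_M$. For every $x\in\mathbb R^B$ and $p\in\{2,\infty\}$,
\[
\|\MLE_B(x)-\beta_B\|_p\lesssim\|x-\mu\|_p/N .
\]
\end{lemma}

\noindent\emph{Upper bound.}
Take $B=[n]$. Rewiring one node changes the degrees by at most $rN$ in $\ell_1$ norm, so adding independent Laplace noise of scale $rN/\eps$ is $\eps$-node private. Each noisy degree is unbiased with variance at most $N+2r^2N^2/\eps^2$. By Lemma~\ref{lem:mle}, the risk is $O(1/N+\eps^{-2})=O(\eps^{-2})$.

\medskip\noindent\emph{Lower bound.}
Choose $p=\lfloor n/4\rfloor$ disjoint pairs of nodes $(a_l,b_l)$, and let $B$ be the set of remaining nodes. Fix $U\subseteq B$ with $|U|=\lfloor p/(16\eps)\rfloor$. Let $F$ be the family of $(r-1)$-subsets of $B$ that meet $U$, so that $|F|\gtrsim n^{r-1}/\eps$. Take $\rho=c_1/\eps$, with $c_1$ so small that $\rho\le\min\{M,1/5\}$ and $\rho n^{r-1}\le|F|/12$. For $s\in\{\pm1\}^p$, let $\beta^s$ equal $s_l\rho$ at $a_l$, $-s_l\rho$ at $b_l$, and $0$ on $B$.

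Draw $G$ with all signs positive, and let $d$ be its degree sequence. Obtain $d^s$ by exchanging $d_{a_l}$ and $d_{b_l}$ whenever $s_l=-1$. By symmetry, $d^s$ has the law of the degree sequence under $\beta^s$.

For $e\in F$, the event that $e+a_l$ is present and $e+b_l$ is absent has probability at least $\sigma(-1/5)^2\ge1/5$, and so does the reverse event. Also $|\E(d_{a_l}-d_{b_l})|\le\rho n^{r-1}$. By Hoeffding's inequality, outside an event of probability $Cn\exp(-cn^{1/3})$, the following holds for every $l$: each of the two events occurs for at least $|F|/6$ sets $e$, and $|d_{a_l}-d_{b_l}|\le|F|/6$.

In that case the degrees of $a_l$ and $b_l$ can be exchanged by replacing hyperedges $e+a_l$ by $e+b_l$, or conversely, with $e\in F$. No other degree changes. Thus every $d^s$ is realized by a hypergraph that differs from $G$ only in hyperedges meeting $U$.

Let $\mathcal E_s$ be the event that $s_ly_{a_l}\le0$ for at most $p/4$ indices $l$. A fixed $y$ belongs to $\mathcal E_s$ for at most a fraction $e^{-p/8}$ of the vectors $s$, again by Hoeffding's inequality. By \eqref{eq:group}, the probability of $\mathcal E_s$ under $\beta^s$, averaged over $s$, is at most $e^{p/16-p/8}+o(1)=o(1)$. Outside $\mathcal E_s$ the loss is at least $\rho^2p/(4n)$, so $\Rd\gtrsim\eps^{-2}$. \qed

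\subsection{Proof of Lemma~\ref{lem:mle}}

Let $h=\MLE_B(x)-\beta_B$, $h_e=\sum_{j\in e}h_j$, $\zeta=x-\mu$ and $w=\sigma'(rM)$. Moving coordinate $j$ of the maximizer towards $\beta_j$ cannot increase the objective. By the mean value theorem, there are $w_e\in[w,1]$ such that
\begin{equation}\label{eq:kkt}
h_j\sum_{e\ni j}w_eh_e\le h_j\zeta_j\qquad\text{for all }j\in B.
\end{equation}
Put $N_2=\binom{|B|-2}{r-2}=N(r-1)/(|B|-1)\le N/2$. Then
\[
\sum_eh_e^2=(N-N_2)\|h\|_2^2+N_2\Big(\sum_jh_j\Big)^2\ge\frac N2\|h\|_2^2 .
\]
Summing \eqref{eq:kkt} over $j$ gives $\|h\|_2\le2\|\zeta\|_2/(wN)$, and hence $\|h\|_1\le2|B|\|\zeta\|_\infty/(wN)$. For a single $j$, \eqref{eq:kkt} now gives $wN|h_j|\le|\zeta_j|+N_2\|h\|_1\lesssim\|\zeta\|_\infty$. \qed

\section{Proofs of results in Section \ref{sec:joint}}

Since $28\le L\le28+\log\log n$, we have $q\ge7$ and, for $n\ge n_0$,
\begin{equation}\label{eq:sizes}
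\tfrac12q^2e^L\le\lambda\le q^2e^L,\qquad k\gtrsim\frac{n}{\log n\,\log\log n},\qquad \lambda^2\gamma^2\lesssim\frac{(\log n)^{r+2}}{n^{r-2}} .
\end{equation}
In particular $\lambda\ge e^{28}$. Put $\eta=Ke^{-\lambda/12}$. Using $K=1+2M/\alpha\le3e^{\lambda/200}$, we obtain for $n\ge n_0$
\begin{equation}\label{eq:params}
2r\le k\le n/40,\qquad 6m<k,\qquad\alpha\le M,\qquad K\le e^{\lambda/100},\qquad \eta\le e^{-\lambda/14}\le\frac1{2\lambda}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:privacy}}

Fix a node $i$. Deleting $i$ and its label from a state, if they are present, gives a \emph{reduced state} $(S,y)$ with $i\notin S$. Its unnormalized density is
\[
\overline W_G(S,y)=W_G(S,y)+\int W_G\big(S+i,(y,x)\big)\,\nu(dx).
\]
For a reduced state, put $s=t(S,y)$ if $S+i=[n]$ and $s=k$ otherwise, and let
\[
H(S,y)=\tau^{\,n-1-|S|}e^{-\psi(s)}V_G(S,y).
\]
Both $s$ and $H$ depend only on $G[S]$, so rewiring $i$ does not change them. We use two lemmas, proved below.

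\begin{lemma}\label{lem:sandwich}
For every $G$ and every reduced state, $\tau H\le\overline W_G\le4H$. If $s<k$, then also
\[
\overline W_G\ge e^{-5-3s/m}H\qquad\text{and}\qquad W_G\big([n],(y,x)\big)\le u_i(x;[n])\,H\quad\text{for all }x\in\mathcal Y .
\]
\end{lemma}

\begin{lemma}\label{lem:tail}
For every $G$, the states with $t^*>6m$ have total weight at most $3e^{-5m}$.
\end{lemma}

Let $G\sim_iG'$. Lemma~\ref{lem:sandwich} gives $\overline W_G\le(4/\tau)\overline W_{G'}$. For the normalizing constants, we claim that
\begin{equation}\label{eq:normal}
Z(G)+z_0\le8e^{23}\big(Z(G')+z_0\big).
\end{equation}
This is clear if $Z(G)\le z_0$. Otherwise, since $3e^{-5m}\le z_0/2$, Lemma~\ref{lem:tail} shows that the states with $t^*\le6m$ have weight at least $Z(G)/2$. As $6m<k$, they have $S=[n]$. Deleting a node cannot raise the level, by \eqref{eq:mono} below. Their reduced states therefore lie in $\mathcal A_i=\{s\le6m\}$. On $\mathcal A_i$, Lemma~\ref{lem:sandwich} gives
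\[
\overline W_{G'}\ge e^{-23}H\ge\tfrac14e^{-23}\overline W_G .
\]
Integrating over $\mathcal A_i$ yields $Z(G')\ge e^{-23}Z(G)/8$, which proves \eqref{eq:normal}.

Now apply \eqref{eq:normal} with $G$ and $G'$ exchanged. The abort probability and the density of each reduced state under $G$ are at most $32e^{23}/\tau\le e^{L+27}\le e^\eps$ times their values under $G'$. The vector $\wh\beta^{\mathrm{jt}}_{-i}$ is zero after an abort, and is otherwise a fixed function of the reduced state. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

\noindent\emph{Accuracy of the votes.}
Let $N=\binom k{r-1}$. There are at most $n^{k+1}$ pairs consisting of a $(k+1)$-set $B$ and a node of $B$. By Hoeffding's inequality and a union bound, with probability at least $1-n^{-r}$ every degree in every such $G[B]$ is within $\sqrt{N(k+1+r)\log n}$ of its mean. For a suitable $C_0$, Lemma~\ref{lem:mle} then gives
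\begin{equation}\label{eq:good}
|f_j(A)-\beta_j|\le\gamma\le\alpha/\lambda\qquad\text{for all $j$ and all $k$-sets $A\not\ni j$}.
\end{equation}
Fix a hypergraph $G$ satisfying \eqref{eq:good}.

\medskip\noindent\emph{Control of the level.}
If $|y_j-\beta_j|\le\alpha-\gamma$ for all $j$, then every $\Delta_j(y_j;[n])$ vanishes and $W_G([n],y)=1$. Hence
\[
Z(G)\ge(1-1/\lambda)^n\ge e^{-2m}.
\]
The mechanism therefore aborts with probability at most $e^{-m}$. By Lemma~\ref{lem:tail}, it draws a state with $t^*>6m$ with probability at most $3e^{-3m}$.

\medskip\noindent\emph{Control of one coordinate.}
Call a label $x$ \emph{bad} for $j$ if $x=*$ or $|x-\beta_j|>2\alpha$. No vote is within $\alpha$ of a bad real label, so such a label has $\Delta_j(x;[n])\ge n-k$. Also $\omega_j([n])=n-1$, since $2\gamma\le\alpha$. Every bad label thus has $u_j(x;[n])\le e^{-\lambda/12}$, and the integral of $u_j$ over the bad labels is at most $\eta$. Lemma~\ref{lem:sandwich}, with $i=j$, gives
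\[
\mathbb P[t^*\le6m,\ y_j\text{ is bad}]\le\frac{\eta\int_{\mathcal A_j}H}{Z(G)}\le\frac{e^{23}\eta\int_{\mathcal A_j}\overline W_G}{Z(G)}\le e^{23}\eta .
\]

Clipping does not increase the error. Combining these bounds,
\[
\E(\wh\beta^{\mathrm{jt}}_j-\beta_j)^2\le4\alpha^2+4M^2\big(n^{-r}+4e^{-m}+e^{23}\eta\big)\lesssim e^{-\lambda/100}+\lambda^2\gamma^2+n^{-r}.
\]
If $L=\eps-27$, then $\lambda\gtrsim\eps^2e^\eps$. Otherwise $\lambda\gtrsim(\log\log n)^2\log n$, so $e^{-\lambda/100}\le n^{-r}$ for $n\ge n_0$. The last bound in \eqref{eq:sizes} completes the proof. \qed

\subsection{Auxiliary bounds on the weights}

Everything in this subsection holds for every $G$. Let $j\in S$ and $i\notin S$. Passing from $S$ to $S+i$ increases $\omega_j$ by $0$ or $1$, and likewise $\Delta_j(x;\cdot)$ for each real $x$. Indeed, one may remove $i$ from a feasible set $B$, and add it to or remove it from a feasible set $U$. It follows that, whichever label $i$ receives,
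\[
b_s(S,y)\le b_s\big(S+i,(y,x)\big)\qquad\text{and}\qquad b_{s+1}\big(S+i,(y,x)\big)\le b_s(S,y)+1 .
\]
Therefore
\begin{equation}\label{eq:mono}
e^{-1/m}\le\frac{u_j(y_j;S+i)}{u_j(y_j;S)}\le1,\qquad t(S,y)\le t\big(S+i,(y,x)\big)\le t(S,y)+1 .
\end{equation}
Since $b_s$ is nonincreasing in $s$, every state with $t\le k$ satisfies $b_k\le t$.

\begin{lemma}\label{lem:single}
Let $j\in S$, and abbreviate $\Delta_j=\Delta_j(\cdot\,;S)$ and $u_j=u_j(\cdot\,;S)$.
\begin{enumerate}
\item[(a)] Suppose $|S|-1-2s\ge k$. Then $\nu\{\Delta_j\le s\}\le1$. If $\nu\{\Delta_j\le s\}>1/2$, then $\omega_j(S)\ge|S|-1-2s$.
\item[(b)] If $S$ is large, then
\[
\frac12\le\int u_j\,d\nu\le3\qquad\text{and}\qquad\int u_j\,e^{-2\cdot\one\{\Delta_j>k\}}\,d\nu\le1+\frac1\lambda .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\Delta_j(x),\Delta_j(x')\le s$. Removing both witnessing sets from $S\setminus\{j\}$ leaves at least $|S|-1-2s\ge k$ nodes. These nodes cast at least one vote, and each of their votes is within $\alpha$ of both $x$ and $x'$. Hence $|x-x'|\le2\alpha$, which proves the first claim. If the measure exceeds $1/2$, we can choose $|x-x'|\ge\alpha$. These votes then lie in an interval of length $\alpha$.

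(b) If $\omega_j(S)\le3n/4$, then $u_j(*)=1$. Otherwise, all votes of some set of more than $3n/4$ nodes lie in an interval $J$ of length $\alpha$. Since $\alpha\le M$, we have $J\subseteq[-2M,2M]$. On $J$ we have $\Delta_j\le n/4$ and $u_j=1$, and $\nu(J)=1/2$. This proves the lower bound.

By (a), the labels with $\Delta_j\le n/3$ have measure at most $1$. The other real labels contribute at most $\eta$ to the integral, and $*$ contributes at most $1$. So $\int u_j\,d\nu\le3$.

Finally, let $a=\nu\{\Delta_j\le k\}\le1$. The last integral is at most
\[
a+e^{-2}(1-a)+\eta+e^{-2}u_j(*).
\]
If $a\le1/2$, this is at most $\frac12+\frac32e^{-2}+\eta\le1+\eta$. If $a>1/2$, then (a) gives $\omega_j(S)\ge0.9n-1-2k\ge5n/6$. Hence $u_j(*)\le e^{-\lambda/12}\le\eta$, and the integral is at most $1+2\eta$. Now use \eqref{eq:params}.
\end{proof}

\begin{lemma}\label{lem:marginal}
For every state $(S,y)$ and every $i\notin S$,
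\[
\int V_G\big(S+i,(y,x)\big)\,\nu(dx)\le3V_G(S,y).
\]
\end{lemma}

\begin{proof}
If $t(S,y)>k$, both sides vanish by \eqref{eq:mono}. So assume $t(S,y)\le k$.

Suppose $S+i$ is large. By Lemma~\ref{lem:single}(b), the integral is at most $3\prod_{j\in S}u_j(y_j;S+i)$. If $S$ is large, the product is at most $V_G(S,y)$ by \eqref{eq:mono}. If $S$ is small, the same holds because $V_G(S,y)\ge1$.

Suppose $S+i$ is small. If $|S|<3k$, adding $i$ lowers the exponent of $K$ by at least one, so the integral is at most $V_G(S,y)$. If $|S|\ge3k$, the labels with $\Delta_i(x;S+i)\le k$ have measure at most $1$ by Lemma~\ref{lem:single}(a), and on them the integrand is at most $V_G(S,y)$. Every other label raises $b_k$, so there the integrand is at most $V_G(S,y)/K$. The integral is then at most $2V_G(S,y)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:sandwich}}

If $t(S,y)>k$, then $H=\overline W_G=0$. Otherwise $s\le k$. The state that leaves $i$ out has weight
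\[
W_G(S,y)=\tau e^{\psi(s)-\psi(k)}H\le\tau H,
\]
with equality when $s=k$. Every state $(S+i,(y,x))$ has $t^*\ge s$, so by Lemma~\ref{lem:marginal} these states contribute at most $3H$. This proves $\overline W_G\le4H$, and also $\overline W_G\ge\tau H$ when $s=k$.

Now let $s<k$. Then $S+i=[n]$ and $S$ is large. The pointwise bound on $W_G([n],(y,x))$ follows from \eqref{eq:mono}. For the lower bound, we track the factors of $W_G$ when $i$ is inserted.
\begin{itemize}
\item For every label $x$, the new level is at most $s+1\le k$. The indicator stays equal to $1$, and $\psi$ increases by at most $4+2s/m$.
\item A node with $\Delta_j(y_j;S)\le s$ has $\Delta_j(y_j;[n])\le k\le n/4$, so its factor stays equal to $1$. There are at most $s$ other nodes in $S$, and each of their factors is multiplied by at least $e^{-1/m}$.
\item The new factor has integral $\int u_i\,d\nu\ge1/2\ge e^{-1}$.
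\end{itemize}
Hence $\overline W_G\ge e^{-5-3s/m}H$. This is at least $\tau H$, because $5+3q\le5+3L/4\le L$. \qed

\subsection{Proof of Lemma~\ref{lem:tail}}

By Markov's inequality, it suffices to prove that
\[
\sum_S\int e^{t^*}W_G(S,y)\,\nu^S(dy)\le3e^m .
\]
On states of positive weight we have $b_k\le t^*$, and so
\[
e^{t^*-\psi(t^*)}\le e^{-2b_k}e^{-(t^*)^2/m}.
\]
For each large $S$, Lemma~\ref{lem:single}(b) gives
\[
\int e^{-2b_k}V_G\,d\nu^S\le(1+1/\lambda)^n\le e^m.
\]
Thus $S=[n]$ contributes at most $e^m$. The other large sets have $t^*=k$. Since $k^2/m=q^2m\ge\tau n$, together they contribute at most
\[
e^me^{-k^2/m}(1+\tau)^n\le e^m .
\]
For small $S$, iterating Lemma~\ref{lem:marginal} gives $\int V_G\,d\nu^S\le3^nV_G(\emptyset)=3^nK^{4k}$. By \eqref{eq:params}, $4k\log K\le qn/25\le Ln/100$. The small sets therefore contribute at most
\[
2^n\tau^{n/10}3^nK^{4k}\le\exp\big(n(\log6-0.09L)\big)\le1 .
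\]
Adding the three contributions proves the lemma. \qed

\section{Proofs of results in Section \ref{sec:public}}

\subsection{Proof of Theorem~\ref{thm:public}}

The normalizing constant $D$ of $\varphi(\cdot\mid x)$ is the same for all $x\in[-M,M]$. It satisfies $D\ge2Me^{2\eps_2/3}$, and $1/D\le\varphi\le e^{\eps_2}/D$. For $G\sim_iG'$, the output density at $z$ obeys
\[
\E\prod_j\varphi\big(z_j\mid\wh\beta^{\mathrm{jt}}_j(G)\big)
\le\frac{e^{\eps_1+\eps_2}}{D}\,\E\prod_{j\ne i}\varphi\big(z_j\mid\wh\beta^{\mathrm{jt}}_j(G')\big)
\le e^{\eps}\,\E\prod_j\varphi\big(z_j\mid\wh\beta^{\mathrm{jt}}_j(G')\big),
\]
where the first inequality uses Theorem~\ref{thm:privacy}. This proves node privacy.

The randomization moves each coordinate by a mean squared distance of at most
\[
M^2e^{-2\eps_2/3}+9M^2\cdot\frac{4M}D\le19M^2\eps^{2/3}e^{-2\eps/3}.
\]
The first term in Theorem~\ref{thm:upper}, at budget $\eps_1$, is $\exp(-c\eps\log^2\eps)\lesssim e^{-\eps}$. The triangle inequality completes the proof. \qed

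\subsection{Proof of Proposition~\ref{prop:graph}}

For $|A|=\lceil n/2\rceil$, let $\tilde\beta^A$ be $\MLE_A$ evaluated at the degrees of $G[A]$. With probability at least $1-4e^{-n}$, the centered adjacency matrix has operator norm at most $C\sqrt n$ \cite[Corollary~4.4.8]{Ver}. On this event the centered degree vector of every $G[A]$ has $\ell_2$ norm at most $Cn$. Lemma~\ref{lem:mle} then gives $\|\tilde\beta^A-\beta_A\|_1\le\Gamma:=C_1\sqrt n$ for all $A$, with a suitable constant $C_1$.

Put $a=M\max\{e^{-\eps/12},n^{-1/10}\}$. For $\theta\in[-2M,2M]^n$, let $s(\theta)$ be the least size of a set $U$ such that
\[
\sum_{j\in A}\big(|\tilde\beta_j^A-\theta_j|-a\big)_+\le\Gamma\qquad\text{for all $A\subseteq[n]\setminus U$ with $|A|=\lceil n/2\rceil$}.
\]
Rewiring one node changes $s$ by at most one, so sampling $\theta$ with density proportional to $e^{-\eps s(\theta)/2}$ is $\eps$-node private.

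Work on the event above. The score vanishes on the cube $\|\theta-\beta\|_\infty\le a$. Let $g(x)=\min\{(|x|-a)_+/a^3,\ \eps/4\}$. We claim that
\[
\sum_jg(\theta_j-\beta_j)\le\eps s(\theta)/2+4\Gamma/a^3 .
\]
This is immediate if $s(\theta)\ge n/2$. Otherwise, for a minimizing $U$, the set $[n]\setminus U$ is a union of two sets $A$ of size $\lceil n/2\rceil$. Each satisfies $\sum_{j\in A}(|\theta_j-\beta_j|-a)_+\le2\Gamma$, and the claim follows.

The sampling density is therefore at most $(2a)^{-n}e^{4\Gamma/a^3}\prod_je^{-g(\theta_j-\beta_j)}$. Let $X$ count the indices with $|\theta_j-\beta_j|>a$. By Jensen's inequality,
\[
\frac{\E X}{n}\le\frac1n\log\E e^X\le\frac{4\Gamma}{na^3}+\frac{e\,(a^3+2Me^{-\eps/4})}{a}\lesssim a^2 .
\]
The risk is thus $O(a^2+e^{-n})=O(e^{-\eps/6}+n^{-1/5})$. \qed

\end{document}
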